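# From Predictive Failure to Anomalies of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a theory that predicts poorly must have a small anomaly. We study theories that combine $D$ unknown functions, such as utilities and probability weights, through a known formula. Neither these functions nor nature need be smooth. We prove that a random factorial design whose size depends only on $D$ exposes such a theory: the probability that the theory fits the design is at most a formula-dependent constant times its best hit rate in the population. Consequently, either nature is pieced together from instances of the theory, or there is an anomaly whose size is bounded in terms of $D$ alone. When each unknown function depends on one attribute, the bound is polynomial in $D$. For polynomial formulas of fixed degree and a fixed number of attributes, its worst-case order is $D^3$. With two attributes we determine the smallest sufficient factorial design exactly. These results yield an anomaly generation procedure with a finite-sample guarantee that requires only average accuracy from a predictive algorithm.

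## 1 Introduction

Anomalies are useful because they are small. The paradox of Allais (1953) has two menus, so a researcher can see what went wrong and begin to repair it. In this paper, we ask whether every wrong theory has a small anomaly.

As an example, suppose a theory values a gamble that pays $z$ with probability $p$ at $u(z)w(p)$, for unknown positive functions $u$ and $w$. If the theory is wrong, four gambles show it, since two prizes crossed with two probabilities must give equal cross-products. Now add regret, choice noise, and several types of individuals. There is no longer an evident identity to check. Collecting more independent observations need not help, because each new prize and probability brings new unknowns. It seems possible that such a theory is wrong on every menu, yet explains every dataset small enough to inspect.

This possibility matters for the program of Mullainathan and Rambachan (2023), who propose to extract anomalies from predictive algorithms. They define an anomaly as a minimal dataset that a theory cannot explain, and they search over datasets of increasing size. Their existence result concerns hypothetical datasets. It leaves open whether nature supplies an anomaly and how far the search must go. Their guarantees also require a uniformly accurate predictor, and concern stationary points of a non-concave problem.

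Our main contribution answers these questions for theories that apply a tame formula to $D$ unknown functions of subsets of the attributes. Draw $m$ random values of each attribute and form all their combinations, where $m$ depends only on $D$. The chance that the theory fits this design is at most a constant times its best hit rate in the population, at the same tolerance (Theorem 3.1). A theory that is wrong almost everywhere is therefore refuted with probability one, however small its errors.

We next ask how large anomalies must be. When each unknown function depends on one attribute, polynomially many observations suffice (Theorem 4.1). For polynomial formulas of fixed degree and a fixed number of attributes, the worst case has order $D^3$, although counting equations and unknowns suggests at most $D^2$. With two attributes we find the exact number of values needed (Theorem 4.2). For instance, nine random gambles refute any tame formula in $z$, $p$, $u(z)$ and $w(p)$ that is wrong almost everywhere. Finally, we turn these results into an algorithm (Proposition 5.1).

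The study of which theories can be checked on bounded datasets goes back to Scott and Suppes (1958); see also Chambers, Echenique and Shmaya (2014). For parametric models, Sontag (2002) shows that $2D+1$ random experiments distinguish all distinguishable parameters of an analytic model, and Matoušek (2004) proves a fractional Helly theorem for classes of bounded VC dimension. Theorem 3.1 is a counterpart of Matoušek's theorem for unknown functions, where the VC dimension is typically infinite.

Two other literatures allow unboundedly many unknowns. Property testing provides sampling theorems for dense constraint problems over finite alphabets (Goldreich, Goldwasser and Ron, 1998; Alon et al., 2003) and for semi-algebraic graph properties (Gishboliner and Shapira, 2016). The sample sizes there depend on the accuracy sought and on the alphabet or formula. In algebraic statistics, Draisma et al. (2022) prove that the Zariski closure of a polynomial model with singly indexed unknowns is defined by finitely many equations up to symmetry. Their conclusion covers every array, while ours concerns random designs. Our bounds are explicit and independent of the formula, and they cover non-polynomial formulas, overlapping arguments and approximate fit.

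Our proof combines the anchor samples of property testing with sample compression (Littlestone and Warmuth, 1986). The compression lemma is a version of known constructions (Chazelle et al., 1991; Johnson and Laskowski, 2010). We use it to eliminate unknown functions, paying for the complexity of the formula in a constant factor and never in the size of the design.

## 2 A Model of Theories with Unknown Functions

### 2.1 Formula theories

The features $x=(x_1,\dots,x_r)$ consist of $r$ *attributes*, each ranging over a Borel subset of a Euclidean space. Write $[r]=\{1,\dots,r\}$ and $x_S=(x_j)_{j\in S}$. Nature is a Borel function $f^*$ giving a real outcome, such as a choice probability or a valuation.

A function is *tame* if it is definable in an o-minimal expansion of the real field (van den Dries, 1998). This includes every function built in finitely many steps from arithmetic, comparisons, exponentials, logarithms, the normal distribution function, and optimization or equation solving over finitely many real variables (Wilkie, 1996; Speissegger, 1999).

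**Definition 2.1.** A *formula theory* with $D\ge1$ unknowns consists of a tame function $G$ and sets $S_1,\dots,S_D\subseteq[r]$. Its *allowable functions* are
$$f(x)=G\big(x,u_1(x_{S_1}),\dots,u_D(x_{S_D})\big),$$
where the $u_i$ are arbitrary real Borel functions. It has *separate arguments* if $|S_i|\le1$ for every $i$.

An unknown with $S_i=\varnothing$ is a parameter. Bounds on an unknown can be absorbed into $G$. We merge attributes that belong to exactly the same sets $S_i$. Thus $r\le2^D$, and $r\le D+1$ under separate arguments.

**Example: choice under uncertainty.** Cumulative prospect theory values a lottery over gains $z>z'$ at $w(p)u(z)+(1-w(p))u(z')$. Logit choice between two such lotteries has $r=D=6$, and its log-odds are quadratic in the unknowns. A population of $K$ types has $D\le7K$. Regret theory (Loomes and Sugden, 1982) compares independent lotteries through $\sum_{i,j}p_ip'_j\psi(z_i,z'_j)$, so its unknowns have overlapping arguments. ▲

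**Example: asset pricing.** A factor model explains the return on an asset with characteristics $y$ in state $z$ by unknown loadings $u_i(y)$ and factors $v_j(z)$. Any tame way of combining them is a formula theory with two attributes. ▲

We do not impose shape restrictions such as monotonicity. A dataset that refutes a theory without them also refutes it with them, but failures of shape alone are outside our analysis.

### 2.2 Anomalies and predictive failure

A finite set of features, labeled by $f^*$, is *compatible* if some allowable function equals $f^*$ on it. Following Mullainathan and Rambachan (2023), an *anomaly* is a minimal incompatible set.

The researcher chooses a distribution $P_j$ for each attribute. Let $X\sim P=P_1\otimes\dots\otimes P_r$. Say that $f$ *fits $x$ within $\eta$* if $|f(x)-f^*(x)|\le\eta$.

**Definition 2.2.** The theory's *hit rate* at tolerance $\eta\ge0$ is
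$$\beta(\eta)=\sup_{f\text{ allowable}}P\big(|f(X)-f^*(X)|\le\eta\big).$$

The *random $m$-level design* draws $m$ values from each $P_j$, all independently. Its $m^r$ *cells* are their combinations. Each cell has distribution $P$.

**Remark 2.1.** A theory may use one function in several positions, as with $u(z)$ and $u(z')$ above. Suppose the tied arguments differ almost surely. Then tying lowers the hit rate by a factor of at most $D^D$. To see this, take untied functions and partition each shared argument space into small cubes. Give each cube at random to one of the tied positions, and copy that position's function on it. A feature whose tied arguments lie in different cubes keeps its prediction with probability at least $D^{-D}$. Now let the cubes shrink. The same argument applies within any subset of features, so all upper bounds below except Proposition 3.1 carry over to tied functions.

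## 3 Existence of Bounded Anomalies

### 3.1 Main result

**Theorem 3.1.** *For every $D$ there is an integer $m=m(D)$ with the following property. For every formula theory with $D$ unknowns there is a constant $C$ such that, for all $f^*$, $P$ and $\eta\ge0$, the random $m$-level design satisfies*
$$\Pr(\text{some allowable function fits more than half the cells within }\eta)\le C\beta(\eta).\tag{1}$$
*Conversely, for any $m$,*
$$\Pr(\text{some allowable function fits every cell within }\eta)\ge\beta(\eta)^{m^r}.\tag{2}$$

Fitting one bounded design and predicting in the population are therefore polynomially equivalent. The formula affects $C$ but does not affect the design. The proof gives an explicit recursion for $m$. It grows very quickly in general, and can be taken polynomial in $D$ when $r$ is fixed.

The complete proof is in Appendix A. To see the idea, fix a value of one attribute. Each cell with that value confines the corresponding unknowns to a tame set. A common point of these sets can be recomputed from a few of them, by one of finitely many rules. For most cells, we can therefore replace the unknown function by a rule that consults a few anchor cells. This introduces new unknowns, but they have fewer arguments. After finitely many steps no unknowns remain. A good fit then implies that one of finitely many rules predicts a cell whose attribute values played no part in constructing it. Each rule does so with probability at most $\beta(\eta)$.

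Call $f^*$ a *patchwork* if there are allowable functions $f_1,f_2,\dots$ with $f^*(X)\in\{f_1(X),f_2(X),\dots\}$ almost surely. In that case the theory is exactly right once the features are split into countably many regions. An *equality restriction* is a real-analytic function of the levels and outcomes of a factorial design, of any size, that vanishes for every allowable function.

**Corollary 3.1.** *Let $m=m(D)$.*

*i. Unless $f^*$ is a patchwork, the design contains an anomaly with positive probability. If $\beta(0)=0$, it does so with probability one.*

*ii. Suppose the features range over an open box, $P$ has a density, and $f^*$ is analytic. If $f^*$ violates any equality restriction, then $\beta(0)=0$.*

An analytic nature that violates an identity involving any number of observations thus has an anomaly whose size is bounded in terms of $D$.

### 3.2 Theories that are partly right

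Patchworks include theories that are right on most features. They also typically include theories of deterministic binary choice. In these cases a predictive gap still produces anomalies, with a size bound that depends on the gap.

**Proposition 3.1.** *For every formula theory and $\varepsilon>0$ there is an $m$ such that, for all $f^*$, $P$ and $\eta$, with probability at least $1-\varepsilon$ no allowable function fits more than a fraction $\beta(\eta)+\varepsilon$ of the $m$-level design within $\eta$.*

In particular, $\beta(0)<1-\varepsilon$ implies an anomaly with at most $m^r$ observations. The next result shows that the dependence on $\varepsilon$ is necessary. It also shows that the restriction on arguments in Definition 2.1 cannot simply be dropped.

**Proposition 3.2.**

*i. Let $f(x)=u(x)^2-(x-\theta)^2$ with $x,\theta\in[0,1]$. Let $P$ be uniform and $f^*=-\varepsilon^2$, where $0<\varepsilon<1/2$. Then $\beta(0)=1-\varepsilon$, and every anomaly has at least $1/(2\varepsilon)$ observations.*

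*ii. Let $P$ be uniform on $[0,1]^2$, let $f^*=0$, and allow the functions*
$$\big(u_3(y+z)-u_1(y)-u_2(z)\big)^2+\big(u_4(y+\pi z)-u_1(y)-\pi u_2(z)-z\big)^2.$$
*Then $\beta(0)=0$, yet there is no anomaly of any size.*

## 4 The Size of Anomalies

### 4.1 Separate arguments

Most theories in our examples have separate arguments, and for them the bounds are polynomial.

**Theorem 4.1.** *Consider formula theories with separate arguments.*

*i. Inequality (1) holds with $m=1088\,r^2D^2$.*

*ii. Inequality (1) also holds for a fractional design with $D^{O(1)}$ cells. Its layout depends only on $r$ and $D$, and each cell has distribution $P$.*

*iii. Suppose $G(x,\cdot)$ is a polynomial of degree at most $\Delta\ge1$ for each $x$. With probability at least $1-C\beta(\eta)$, the design in (i) contains $O(r^2D^3\log(2\Delta))$ cells that no allowable function fits simultaneously within $\eta$.*

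*The constants in the $O(\cdot)$ terms are absolute.*

Part (ii) avoids the exponential dependence of a full factorial on $r$. Its layout uses the set systems of Nisan and Wigderson (1994).

### 4.2 Two attributes

With two attributes we can determine the required numbers of levels exactly.

**Theorem 4.2.** *Consider formula theories $f(y,z)=G(y,z,u(y),v(z))$ with $u(y)\in\mathbb R^k$, $v(z)\in\mathbb R^l$ and $k,l\ge1$. Let*
$$m_1=l(k+1)+1,\qquad m_2=k(l+1)+1.$$

*i. If $\beta(0)=0$, then $m_1$ random values of $y$ crossed with $m_2$ random values of $z$ contain an anomaly with probability one.*

*ii. There is such a theory, linear in its unknowns, and a polynomial $f^*$ with $\beta(0)=0$, for which every anomaly has at least $m_1$ values of $y$ that each appear at least $k+1$ times. By symmetry, neither $m_1$ nor $m_2$ can be lowered in (i).*

Taking $k=l=1$ gives the nine gambles of the introduction. Taking $k=l=D/2$ gives a theory whose anomalies all have more than $D^3/8$ observations. The exponent in Theorem 4.1(iii) is therefore sharp.

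The example explains why counting unknowns misleads. An $m\times m$ design has more observations than unknowns once $m>D$. But nature may satisfy every restriction visible at that size and still differ from the theory. A rival theory that shares much of the incumbent's structure can behave in this way.

## 5 A Sampling Algorithm for Anomalies

Suppose we have a predictor $\widehat f$, constructed independently of the design, with mean absolute error $\delta=\mathbb E|\widehat f(X)-f^*(X)|$. Fix any of the designs above that satisfies (1), and let $N$ be its number of cells.

**Algorithm 1: Anomaly generation by factorial sampling.**

```
Input: predictor f̂, tolerance τ > 0.
Draw the design and label its cells with f̂.
If an allowable function fits all labels within 2τ, return nothing.
Otherwise delete cells one at a time, as long as the remaining
    labels cannot be fit within 2τ.
Return the remaining cells.
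```

**Proposition 5.1.** *With probability at least $1-C\beta(3\tau)-N\delta/\tau$, Algorithm 1 returns a set $A$ such that*

*i. every allowable function misses $f^*$ by more than $\tau$ somewhere on $A$; and*

*ii. on every proper subset of $A$, some allowable function fits $f^*$ within $3\tau$.*

*Whatever the hit rate, the probability of returning a set that violates (i) is at most $N\delta/\tau$.*

The output is incompatible with the theory by a margin, and is minimal up to the tolerance. The algorithm needs no search over features and no basis expansion of the unknown functions. Each fitting step is a finite system of inequalities in finitely many real numbers, although solving it may be computationally hard.

## 6 Conclusion

Automatic anomaly generation presumes that a theory's predictive failures can be displayed in a few examples. For formula theories, we showed that a bounded number of examples suffices. Outside the patchwork case the bound depends only on the number of unknown functions, and a random factorial design contains the examples with positive probability.

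Two questions remain open. One is the optimal size when arguments overlap. The other is which theories with unknown functions of derived quantities, such as an unknown link function, have bounded anomalies. Proposition 3.2(ii) shows that some do not.

## A Omitted Proofs

### Preliminaries

Here "tame" means definable in the o-minimal structure $(\mathbb R,+,\cdot,<,G)$. We use four standard facts (van den Dries, 1998).

- Tame sets are Borel, and are closed under Boolean operations and projection.
- The members of a tame family of subsets of $\mathbb R$ have boundedly many components.
- Every tame family has finite VC dimension.
- A point can be chosen tamely from each nonempty member of a tame family.

The first fact makes all events below measurable.

**Lemma A.1.** *Let $K\subseteq\mathbb R^p\times\mathbb R^k$ be tame, with fibers $K_b\subseteq\mathbb R^k$. There is a finite set $\Sigma$ of tame maps $(\mathbb R^p)^{2k}\to\mathbb R^k$ with the following property. Whenever $K_{b_1},\dots,K_{b_n}$ have a common point, $n\geq 1$, they have one of the form $s(b_{i_1},\dots,b_{i_{2k}})$ with $s\in\Sigma$. Indices may repeat.*

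*Proof.* Let $k=1$. The components containing the common point are intervals, so their intersection equals the intersection of two of them. For each pair $c,c'$ of possible component numbers, let $s_{cc'}(b,b')$ choose a point lying in both the $c$-th component of $K_b$ and the $c'$-th component of $K_{b'}$, or zero if there is none. These maps suffice.

For $k>1$, let $(a,a_k)$ be a common point. Apply the case $k=1$ to the last coordinate, with $(b,a)$ as parameter. This gives one of finitely many maps $s$ and two indices such that $(a,s(b_{i_1},b_{i_2},a))$ is a common point. Now apply the induction hypothesis to the tame family
$$\{a':(a',s(b',b'',a'))\in K_b\}$$
at the parameters $(b,b',b'')=(b_i,b_{i_1},b_{i_2})$. This uses $2(k-1)$ further indices. □

**Systems.** A *system* consists of a family of *blocks* $S\subseteq[r]$ with dimensions $k_S\ge1$, a Borel map $\xi$ from features to a Euclidean space, and a tame relation $R$. Its *dimension* is $\sum_Sk_S$. Its *value* is the supremum of
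$$P\big((\xi(X),(u_S(X_S))_S)\in R\big)$$
over Borel functions $u_S$ with values in $\mathbb R^{k_S}$. A formula theory gives a system of dimension $D$ and value $\beta(\eta)$. To obtain it, group the unknowns by their sets $S_i$, take $\xi(x)=(x,f^*(x),\eta)$, and let $R$ express a fit within $\eta$.

**Layouts.** A *layout* has cells $\omega\in[n]^I$, for a finite set $I$, and subsets $T_1,\dots,T_r\subseteq I$. Attribute $j$ has *labels* $\lambda\in[n]^{T_j}$, each carrying an independent draw from $P_j$. Cell $\omega$ uses label $\omega_{T_j}$. The factorial design has $I=[r]$, $T_j=\{j\}$ and $n=m$.

An *assignment* gives a vector in $\mathbb R^{k_S}$ to every tuple of labels $(\lambda_j)_{j\in S}$, for every block $S$. It *satisfies* a cell if $R$ holds there. Every allowable function yields an assignment.

**Eliminating a block.** Let $S$ be a block of largest cardinality and put $k=k_S$. Write
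$$b(x)=\big(\xi(x),(u_{S'}(x_{S'}))_{S'\ne S}\big),$$
so that $R$ reads $u_S(x_S)\in K_{b(x)}$ for a tame family $K$. Take $\Sigma$ from Lemma A.1. For each $j\notin S$, fix a nonempty set $Q_j$ of *anchor* labels together with their values, and let $Q=\prod_{j\notin S}Q_j$.

The *reduced system* drops $u_S$. It requires at $x$ that
$$s\big(b(x_S,q_1),\dots,b(x_S,q_{2k})\big)\in K_{b(x)}\quad\text{for some }s\in\Sigma\text{ and }q_1,\dots,q_{2k}\in Q.\tag{3}$$
The entries of $b(x_S,q)$ are interpreted as follows. The vectors $\xi(x_S,q)$ are appended to $\xi(x)$. Unknowns with $S'\subset S$ are unchanged. For $S'\not\subseteq S$ and each $q_{S'\setminus S}$, the entry $u_{S'}(x_{S\cap S'},q_{S'\setminus S})$ becomes a new, unrestricted unknown in block $S\cap S'$.

Each such block is a proper subset of $S$, so an eliminated block never returns. The new relation is tame and depends only on $R$, $S$ and the sizes $|Q_j|$.

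**Lemma A.2.**

*i. For all anchor values, the reduced system has value at most $|\Sigma||Q|^{2k}$ times the original value.*

*ii. Let $T=\bigcup_{j\in S}T_j$, and write cells as $(\sigma,\tau)\in[n]^T\times[n]^{I\setminus T}$. Suppose an assignment satisfies a fraction $\varphi$ of the cells. For every $t\ge1$ there are $\tau_1,\dots,\tau_t$ with the following property. If $Q_j$ consists of the labels of attribute $j$ in the cells $(\sigma,\tau_i)$, over all $\sigma$ and $i$, then some assignment of the reduced system satisfies a fraction at least $\varphi-2k/(t+1)$.*

*Proof.* For (i), fix Borel unknowns for the reduced system. Each choice of $s,q_1,\dots,q_{2k}$ makes the left side of (3) a Borel function of $x_S$. This function is a candidate for $u_S$ in the original system. A union bound gives the claim.

For (ii), draw $\sigma,\tau_0,\dots,\tau_t$ independently and uniformly. Let $b_i$ be the value of $b$ at cell $(\sigma,\tau_i)$. Call $i$ *missed* if this cell is satisfied, but no map in $\Sigma$ applied to vectors $b_{i'}$ with $i'\ne i$ lands in $K_{b_i}$.

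The satisfied cells share the value of $u_S$, so their sets $K_{b_i}$ have a common point. By Lemma A.1, at most $2k$ indices are missed. By symmetry, index $0$ is missed with probability at most $2k/(t+1)$. Fix $\tau_1,\dots,\tau_t$ for which this bound holds conditionally, and give the new unknowns their values under the old assignment. Every satisfied cell $(\sigma,\tau_0)$ that is not missed satisfies (3). □

Call $2k/(t+1)$ the *loss* of a step. A *schedule* specifies $t$ at each step as a function of the current blocks and dimensions.

**Lemma A.3.** *Fix a layout and a schedule. Suppose that eliminating all blocks always has total loss at most $1/4$, and always makes at most a fraction $1/(4r)$ of each attribute's labels anchors. Then the probability that some assignment satisfies more than half the cells is at most $C$ times the value. The constant $C$ does not depend on $\xi$ or $P$.*

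*Proof.* Suppose such an assignment exists. Apply Lemma A.2(ii) until no blocks remain. More than a quarter of the cells satisfy the final system, and at most a quarter use an anchor label. Hence some cell $\omega$ that uses no anchor label satisfies it.

There are finitely many possible sequences of anchor sets and cells $\omega$, and their number does not depend on $\xi$ or $P$. Fix one possibility and condition on the anchor values. The final system is then fixed and has no unknowns, while the features of $\omega$ have distribution $P$. Thus $\omega$ satisfies it with probability equal to its value. Lemma A.2(i) bounds this by a constant times the original value. Sum over the possibilities. □

### Proof of Theorem 3.1

Put $B=2^D$. Every block that arises is an intersection of some of the $S_i$, so there are at most $B$ steps. When the current dimension is $d$, take $t=8Bd$. Each step then loses at most $1/(4B)$. In the factorial design $|Q_j|\le t$, so the next dimension is at most $d(1+t^r)$. Define
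$$d_1=D,\qquad d_{i+1}=d_i\big(1+(8Bd_i)^B\big),\qquad m=32B^2\sum_{i=1}^Bd_i.$$
Since $r\le B$, the dimension before step $i$ is at most $d_i$. Each attribute therefore acquires at most $8B\sum_id_i\le m/(4r)$ anchors. Lemma A.3 gives (1). The same argument works with $B=2^r$, which makes $m$ polynomial in $D$ for fixed $r$.

For (2), let $E$ be any Borel set of features. Start with one level per attribute, and expand the attributes to $m$ levels one at a time. At each expansion the $m$ slices are conditionally independent and identically distributed. By Jensen's inequality, the probability that all cells lie in $E$ is at least the $m$-th power of its previous value. Hence
$$\Pr(\text{all cells lie in }E)\ge P(E)^{m^r}.\tag{4}$$
Take $E=\{|f-f^*|\le\eta\}$ and then the supremum over allowable $f$. □

### Proof of Corollary 3.1

Among countable families of allowable functions, choose one that maximizes the probability of the union of the sets $\{f=f^*\}$. The supremum is attained by taking the union of a maximizing sequence. Let $E$ be the complement of the resulting set. Every allowable function equals $f^*$ on only a null subset of $E$.

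The system requiring both $x\in E$ and an exact fit thus has value zero. By the preceding proof, the probability that all cells lie in $E$ and are compatible is zero. If $f^*$ is not a patchwork, then $P(E)>0$ and (4) gives the first claim. The second follows from (1).

For (ii), suppose $\beta(0)>0$. By (2), any equality restriction evaluated at $f^*$ vanishes on a set of levels of positive Lebesgue measure. It is analytic on a connected open set, so it vanishes identically. □

### Proof of Proposition 3.1

We modify the elimination step on the factorial design. Put $\gamma=\varepsilon/(3\cdot2^D)$. The sets $\{b:a\in K_b\}$, indexed by $a$, form a VC class. By the Vapnik–Chervonenkis uniform law of large numbers, there is a $t$, depending only on $K$ and $\gamma$, with the following property. For independent draws $b_1,\dots,b_t$ from any finitely supported distribution, a point lying in the most sets $K_{b_i}$ has expected coverage probability within $\gamma$ of the best possible.

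Let $s$ choose such a point tamely. Replace (3) by the single requirement
$$s\big(b(x_S,\tau_1),\dots,b(x_S,\tau_t)\big)\in K_{b(x)},$$
with separate new unknowns for each $\tau_i$. Since there is now one rule, the value cannot increase. Averaging over $\sigma$ shows that some $\tau_1,\dots,\tau_t$ lose at most a fraction $\gamma$ of the cells. The new relation depends only on $R$, $S$ and $t$.

Eliminating all blocks therefore loses at most $\varepsilon/3$. It uses at most $L$ anchors per attribute, with $L$ independent of $m$, $f^*$, $P$ and $\eta$. There are at most $m^{rL}$ choices of anchor labels. Fix one and condition on the anchor values.

The fraction of cells satisfying the final system has mean at most $\beta(\eta)+rL/m$. It depends on at most $rm$ independent levels, each of which can change it by at most $1/m$. By McDiarmid's inequality, it exceeds its mean by $\varepsilon/3$ with probability at most $\exp(-2\varepsilon^2m/(9r))$. Choose $m$ so that $rL/m\le\varepsilon/3$ and $m^{rL}\exp(-2\varepsilon^2m/(9r))\le\varepsilon$. □

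### Proof of Proposition 3.2

For (i), a feature $x$ can be fit exactly if and only if $|x-\theta|\ge\varepsilon$. This gives the hit rate. Fewer than $1/(2\varepsilon)$ intervals of length $2\varepsilon$ cannot cover $[0,1]$, so every smaller dataset is compatible.

For (ii), take any finite dataset. Since $\pi$ is transcendental, the field generated by $\pi$ and the coordinates of the data has a derivation $\partial$ with $\partial\pi=1$. Then
$$\partial(y+z)=\partial y+\partial z,\qquad\partial(y+\pi z)=\partial y+\pi\partial z+z.$$
Setting each $u_i=\partial$ at the finitely many relevant arguments, and zero elsewhere, fits the dataset.

Now suppose Borel functions make both squares vanish on a set $E$ of positive measure. Choose a square in which $E$ has density above $0.99$, and let $(Y,Z)$ be uniform on it. For all small $h$, both $(Y+h,Z)$ and $(Y,Z+h)$ lie in $E$ with probability above $0.96$. On that event,
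$$u_1(Y+h)-u_1(Y)=u_2(Z+h)-u_2(Z).$$
The two sides are independent. Each therefore equals a common constant $c(h)$ with probability above $0.9$.

The function $c$ is measurable. Intersecting the events for the increments from $Y$ to $Y+h$, from $Y+h$ to $Y+h+h'$, and from $Y$ to $Y+h+h'$ shows that $c$ is additive near zero. It is therefore linear near zero. But comparing $(Y+\pi h,Z)$ with $(Y,Z+h)$ in the second square gives $c(\pi h)=\pi c(h)+h$, a contradiction. □

### Proof of Theorem 4.1

Consider a layout with $M$ labels per attribute. Suppose that fixing the coordinates outside any $T_j$ leaves at most $q$ labels of each other attribute.

Eliminate the singleton blocks with $t=16D$. Their total loss is at most $1/8$. Each step adds at most $16Dq$ anchors per attribute and $16D^2q$ parameters, and the last step adds no parameters. Only the empty block remains, with dimension $d\le16rD^2q$. If $d>0$, eliminate it with $t=16d$, at a loss of at most $1/8$.

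Each attribute now has at most $16rDq+256rD^2q\le272rD^2q$ anchors. Lemma A.3 therefore applies whenever
$$M\ge1088\,r^2D^2q.\tag{5}$$
The factorial design has $q=1$, which proves (i).

For (ii), let $g=\lceil\log_2(1088r^2D^2)\rceil$ and $\ell=8g$. A Hamming ball of radius $g$ in $\{0,1\}^\ell$ has at most $(8e)^g<2^{5g}$ points, and $r\le2^g$. We can thus greedily choose words $c_1,\dots,c_r$ at pairwise distance at least $g$. Take
$$n=2,\qquad I=[\ell]\times\{0,1\},\qquad T_j=\{(i,c_j(i)):i\in[\ell]\}.$$
Then $M=2^\ell$ and we may take $q=2^{\ell-g}$, so (5) holds. Since $r\le D+1$, the number of cells is $2^{16g}=D^{O(1)}$.

For (iii), the design in (i) involves at most $W=mD$ unknown numbers. Consider the sets of cells that allowable functions fail to fit within $\eta$. Membership of each cell is determined by the signs of two polynomials.

Any $n\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(c\Delta n/W)^W$ sign patterns, for an absolute constant $c$ (Pollack and Roy, 1993). If $v\ge W$ cells are shattered, then $2^v\le(2c\Delta v/W)^W$. The family therefore has VC dimension $O(W\log(2\Delta))$.

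For a family of VC dimension at most $v$ on a finite set, some $O(v)$ points meet every member of density at least $1/2$ (Haussler and Welzl, 1987). By (i), with probability at least $1-C\beta(\eta)$ every member of our family has this density. Since $W=O(r^2D^3)$, the claim follows. □

### Proof of Theorem 4.2

We now keep track of the parameters used in definitions. For $A\subseteq\mathbb R$, let $\operatorname{dcl}(A)$ be the set of numbers definable from $A$. Each is obtained from elements of $A$ by one of countably many parameter-free tame functions.

Let $\operatorname{rk}(a/A)$ be the size of a maximal subtuple of $a$ that is independent over $A$ with respect to $\operatorname{dcl}$. This is a matroid rank. It is non-increasing in $A$ and is attained over a finite subset of $A$. An independent tuple lies in the interior of every $A$-definable set containing it (Pillay, 1988, Section 1). Every nonempty $A$-definable set has a point with coordinates in $\operatorname{dcl}(A)$.

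**Lemma A.4.** *Suppose $A\subseteq B$ and $\operatorname{rk}(a/A)=\operatorname{rk}(a/B)$. Every $B$-definable set $E$ containing $a$ has an $A$-definable subset containing $a$.*

*Proof.* After permuting coordinates, write $a=(a',g(a'))$, with $a'$ independent over $A$ and $g$ definable over $A$. Equality of ranks makes $a'$ independent over $B$. Hence $\{c:(c,g(c))\in E\}$ contains a rational box around $a'$. Take the graph of $g$ over this box. □

**Part (i).** Extend the rows to an independent sequence $y_1,y_2,\dots$. Let $\Xi(n,j)$ consist of the coordinates of $(y_i,z_{j'},f^*(y_i,z_{j'}))$ for $1\le i\le n$ and $1\le j'\le j$. We allow $n=\infty$.

Almost surely there are no $n,j,u^\circ,v^\circ$ with
$$G(y_n,z_j,u^\circ,v^\circ)=f^*(y_n,z_j),\qquad u^\circ\in\operatorname{dcl}(\Xi(n,j-1))^k,\qquad v^\circ\in\operatorname{dcl}(\Xi(n-1,j))^l.\tag{6}$$
Indeed, condition on the earlier rows and columns. Each of the countably many possible definitions makes $u^\circ$ a Borel function of $y_n$ and $v^\circ$ a Borel function of $z_j$. Since $\beta(0)=0$, the equation then has probability zero.

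Suppose the design is compatible, with column values $v_1,\dots,v_{m_2}$. We derive (6) outside a null event.

*Step 1: selecting columns.* Scan the columns in order, and let $\theta$ list the values $v_j$ at columns already selected. Select column $j$ if
$$\operatorname{rk}(\theta/\Xi(\infty,j))=\operatorname{rk}(\theta/\Xi(\infty,j-1)).$$
The rank of $\theta$ over the scanned columns starts at zero. A selection raises it by at most $l$, and a rejection lowers it by at least one. At most $kl$ columns are thus rejected before the $(k+1)$-th selection. Since $m_2=kl+k+1$, we obtain columns $j_1<\dots<j_{k+1}$. Put $\theta_t=(v_{j_1},\dots,v_{j_t})$, with $\theta_0$ empty and $j_0=0$.

*Step 2: finding more rows.* Let $E_n$ be the set of $(v'_1,\dots,v'_{k+1})$ for which some $u\in\mathbb R^k$ satisfies $G(y_n,z_{j_t},u,v'_t)=f^*(y_n,z_{j_t})$ for all $t$. Then $\theta_{k+1}\in E_i$ for all $i\le m_1$.

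The ranks $\operatorname{rk}(\theta_{k+1}/\Xi(i,m_2))$, for $i=0,\dots,m_1$, are non-increasing and at most $l(k+1)$. Two consecutive ranks are therefore equal. By Lemma A.4, for some $i$ there is a set $F$, definable over $\Xi(i-1,m_2)$, with $\theta_{k+1}\in F\subseteq E_i$.

There are countably many choices of the columns, the index $i$ and the definition of $F$. For each choice, the events $\{F\subseteq E_n\}$, $n\ge i$, are independent and equally likely given the columns and the first $i-1$ rows. Almost surely, if the first occurs then infinitely many do. Hence $\theta_{k+1}\in E_n$ for infinitely many $n$. Fix such an $n$, large enough that
$$\operatorname{rk}(\theta_t/\Xi(n-1,j))=\operatorname{rk}(\theta_t/\Xi(\infty,j))\quad\text{for all }t\le k+1,\ j\le m_2.\tag{7}$$

*Step 3: removing the unknowns.* Let $u$ witness $\theta_{k+1}\in E_n$. The $k+2$ ranks $\operatorname{rk}(u/\theta_t,\Xi(n,j_t))$ are non-increasing and at most $k$. They therefore agree at some $t-1$ and $t$. Write $j=j_t$. By Lemma A.4, we can replace $u$ in the equation for cell $(n,j)$ by a point $s(\theta_{t-1})$, where the map $s$ is definable over $\Xi(n,j-1)$. Thus $\theta_t$ belongs to
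$$H=\{(\theta,v):G(y_n,z_j,s(\theta),v)=f^*(y_n,z_j)\}.$$

By (7) and Lemma A.4, there is a set $H'\subseteq H$ that contains $\theta_t$ and is definable over $\Xi(n-1,j)$. Its projection contains $\theta_{t-1}$. Since column $j$ was selected, (7) shows that $\theta_{t-1}$ has the same rank over $\Xi(n-1,j)$ as over $\Xi(n-1,j-1)$. By Lemma A.4, the projection contains a point $\theta^\circ$ definable over $\Xi(n-1,j-1)$.

The fiber of $H'$ above $\theta^\circ$ contains a point $v^\circ$ definable over $\Xi(n-1,j)$. Setting $u^\circ=s(\theta^\circ)$ gives (6). This proves (i).

**Part (ii).** Let $L=l(k+1)$, let $P$ be uniform on $[0,1]\times[2,3]$, and take
$$f(y,z)=\sum_{i=1}^ku_i(y)\,(z^i-y^{li})+\sum_{j=0}^{l-1}v_j(z)\,y^j,\qquad f^*(y,z)=y^L.$$
For fixed $y$, the first sum is an arbitrary polynomial in $z$ of degree at most $k$ that vanishes at $z=y^l$.

Every polynomial $q(y)$ of degree below $L$ can be written as $\sum_jv_j(y^l)y^j$ with $\deg v_j\le k$. Then $q(y)-\sum_jv_j(z)y^j$ vanishes at $z=y^l$, so $q$ is allowable.

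Consider a dataset in which at most $L$ values of $y$ appear more than $k$ times. Choose $q$ to interpolate $y^L$ at those values. At each remaining value of $y$, adjust $u(y)$ to fit its at most $k$ observations. This is possible because $y^l\notin[2,3]$. The dataset is therefore compatible, which gives the lower bound.

It remains to show that $\beta(0)=0$. Otherwise, by (4), some allowable function equals $f^*$ on a grid with $L+1$ distinct values of $y$ and $k+1$ distinct values of $z$. Replace each $v_j$ by its interpolating polynomial $V_j$ of degree at most $k$. For each $y$ in the grid, $f(y,z)-y^L$ becomes a polynomial in $z$ of degree at most $k$ with $k+1$ roots. It therefore vanishes identically. Substituting $z=y^l$ gives
$$y^L=\sum_{j=0}^{l-1}V_j(y^l)\,y^j$$
at $L+1$ distinct points. The right side has degree below $L$, a contradiction. □

### Proof of Proposition 5.1

Each cell has distribution $P$. By Markov's inequality and a union bound, $|\widehat f-f^*|\le\tau$ at every cell, except with probability at most $N\delta/\tau$. Work on this event.

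A returned set cannot be fit to $\widehat f$ within $2\tau$, while each of its proper subsets can. The triangle inequality gives (i) and (ii). If nothing is returned, some allowable function fits $f^*$ within $3\tau$ at every cell. By (1), this has probability at most $C\beta(3\tau)$. □
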